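\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ti}[1]{\widetilde{#1}}
\newcommand{\scal}[2]{\langle #1 , #2 \rangle}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}

\title{\bf A Short Proof of the ParK Risk Bound\\by Orthogonal Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
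\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bound of Carratino, Vigogna,
Calandriello and Rosasco for ParK, a partitioned solver for kernel ridge regression.
Each local estimator is an orthogonal projection of the data, so that one deterministic
lemma controls regularization, subsampling and optimization together.
The confidence level does not depend on the number of cells, and the bias term is smaller
than the original one. We also correct the condition on the number of iterations,
which is insufficient as originally printed.
\end{abstract}

\section{Introduction}

Large-scale kernel solvers stack several approximations, and their analyses tend to stack
the corresponding theories. ParK \cite{park} is a case in point. It divides the feature
space into cells, draws Nystr\"om centers in each cell, and runs a few steps of
preconditioned conjugate gradient. Its main guarantee \cite[Theorem 4]{park} is the usual
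bound for kernel ridge regression (KRR), up to factors that depend on the minimal angle
between the cells.

Three strands of earlier work bear on this result.
The first concerns KRR on partitions \cite{tandon,muecke}, where local effective dimensions
have to be compared with the global one.
The second concerns Nystr\"om subsampling \cite{bach,less} and its use for preconditioning
in the FALKON algorithm \cite{falkon}.
The third concerns the statistics of conjugate gradient, or partial least squares
\cite{blazere,hucker}, whose fitted values are a projection of the data onto a Krylov space.
The proof in \cite{park}, the only one we know of, builds on the first two strands.
In particular, it asks the reader to rerun the random design analyses of \cite{less} and
\cite{falkon} with local operators.

Here we start from the third strand. A projection cannot increase a norm, even when it
depends on the noise and on the centers. The noise therefore enters the risk through a
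single fixed quadratic form. For the same reason, a cell with poorly drawn centers does
limited harm, so we do not need the sampling to succeed in all cells at once.
The effect of the partition is then bounded by two applications of the Cauchy--Schwarz
inequality. We use no result of \cite{park,less,falkon}.

We obtain the conclusion of \cite[Theorem 4]{park} with the same confidence, the same
variance term, a smaller bias term and no additional centers. One hypothesis has to change,
because the theorem is false with the number of iterations printed in \cite{park}.
We give a counterexample, and we use a condition that is weaker than the one the original
argument needs.

Sections \ref{sec:background} and \ref{sec:algorithm} describe the model and the estimator.
Section \ref{sec:theory} states the results and compares them with earlier work, and
Section \ref{sec:conclusions} discusses their scope. The proofs and the counterexample
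are in Appendix \ref{sec:appendix}.

\section{Background} \label{sec:background}

We observe
\[
 y_i = f_*(x_i) + \eps_i , \qquad i \in [n] = \{1,\dots,n\} ,
\]
at deterministic inputs $x_i \in \xx$. Let $\hh$ be a reproducing kernel Hilbert space on
$\xx$ with kernel $K$ and feature map $\phi(x) = K(x,\cdot)$, so that
$h(x) = \scal{h}{\phi(x)}$ for $h \in \hh$. KRR minimizes
$\frac1n \sum_i |h(x_i) - y_i|^2 + \la \|h\|^2$ over $\hh$.
The quality of an estimator $f$ is measured by its excess risk
\[
 \rr(f) = \frac1n \sum_{i=1}^n |f(x_i) - f_*(x_i)|^2 .
\]
The norm of a vector is that of the space it belongs to, and the norm of an operator is the
operator norm. We write $v \otimes v$ for $u \mapsto \scal{u}{v} v$, and $\preceq$ for the
positive semidefinite order.

\section{Algorithm} \label{sec:algorithm}

We recall the estimator of \cite{park}.

\subsection{Feature space partitions}

Fix a partition $V_1,\dots,V_Q$ of $\phi(\xx)$ in which every cell contains a sample.
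The Voronoi partition that \cite{park} builds from the inputs is one choice, but any other
will do. Set
\[
 [n]_q = \{ i : \phi(x_i) \in V_q \} , \quad n_q = \# [n]_q , \quad \rho_q = n_q/n , \quad
 \hh_q = \spn \{ \phi(x_i) : i \in [n]_q \} ,
\]
and let $P_q$ be the orthogonal projection onto $\hh_q$.
The minimal principal angle $\theta$ is given by
\[
 \cos\theta = \max \{ \scal{u}{w} : u \in \hh_q ,\ w \in \hh_k ,\ q \ne k ,\
 \|u\|, \|w\| \le 1 \} ,
\]
with $\cos\theta = 0$ if $Q = 1$.

\subsection{ParK}

Each cell has a parameter $\la_q > 0$ and integers $1 \le m_q \le n_q$ and $t_q \ge 0$.
Draw $m_q$ indices uniformly from $[n]_q$, with or without replacement, and call the
corresponding inputs $\ti x_{q,1}, \dots, \ti x_{q,m_q}$.
Let $K_{m_q}$ be the kernel matrix of these centers. The preconditioner is a square matrix
$B_q$ such that
\[
 B_q B_q^\top = G_q^{+} , \qquad G_q = \frac{n_q}{m_q} K_{m_q}^2 + \la_q n_q K_{m_q} ,
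\]
where $G_q^+$ is the inverse of $G_q$, or its pseudoinverse if $K_{m_q}$ is singular.
For $\beta \in \R^{m_q}$ put
\[
 h_\beta = \sum_{j=1}^{m_q} (B_q \beta)_j \, \phi(\ti x_{q,j}) , \qquad
 \mathcal L_q(\beta) = \frac{1}{n_q} \sum_{i \in [n]_q} |h_\beta(x_i) - y_i|^2
 + \la_q \|h_\beta\|^2 .
\]
The local estimator $\ti f_q$ is $h_\beta$, where $\beta$ results from $t_q$ steps of
conjugate gradient on $\mathcal L_q$ started at zero.
The ParK estimator is $\overline f(x) = \ti f_q(x)$ for $\phi(x) \in V_q$.

\section{Theory} \label{sec:theory}

\subsection{Definitions and assumptions}

The global and local covariance operators are
\[
 T = \frac1n \sum_{i \in [n]} \phi(x_i) \otimes \phi(x_i) , \qquad
 T_q = \frac{1}{n_q} \sum_{i \in [n]_q} \phi(x_i) \otimes \phi(x_i) .
\]
They determine the effective dimensions and the maximal degrees of freedom
\begin{gather*}
 \nn(\la) = \Tr \big( (T+\la)^{-1} T \big) , \qquad
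 \nn_q(\la_q) = \Tr \big( (T_q+\la_q)^{-1} T_q \big) , \\
 \nn_{\infty,q}(\la_q) = \max_{i \in [n]_q} \scal{\phi(x_i)}{(T_q+\la_q)^{-1} \phi(x_i)} .
\end{gather*}
The three assumptions of \cite{park} are in force throughout.

\begin{assumption}
The target $f_*$ belongs to $\hh$.
\end{assumption}
\begin{assumption}
The quantity $\kappa^2 = \sup_x K(x,x)$ is finite.
\end{assumption}
\begin{assumption}
The $\eps_i$ are i.i.d., and $\E e^{s \eps_i} \le e^{\sigma^2 s^2/2}$ for all $s \in \R$.
\end{assumption}

The size of the signal and the scale of the bias in cell $q$ are
\[
 a_q = \Big( \frac{1}{n_q} \sum_{i \in [n]_q} f_*(x_i)^2 \Big)^{1/2} , \qquad
 b_q = \sqrt{\la_q} \, \|P_q f_*\| .
\]
Since $f_*(x_i) = \scal{P_q f_*}{\phi(x_i)}$ for $i \in [n]_q$, we have
\begin{equation} \label{eq:ab}
 a_q \le \kappa \|P_q f_*\| = \kappa b_q / \sqrt{\la_q} .
\end{equation}

\subsection{Main results}

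We first bound the risk by local quantities, for any number of iterations.

\begin{prop} \label{prop:risk}
Let $\delta \in (0,1)$. Suppose that, for all $q$, we have $0 < \la_q \le \kappa^2$ and
\begin{equation} \label{eq:m}
 m_q \ge 70 \, \nn_{\infty,q}(\la_q) \log \frac{8\kappa^2}{\la_q \delta} .
\end{equation}
Then, with probability at least $1 - 4\delta$,
\[
 \rr(\overline f) \le \sum_{q=1}^Q \rho_q \big( 2 b_q^2 + 9 \cdot 16^{-t_q} a_q^2 \big)
 + \frac{4\sigma^2}{n} \log \Big( \frac1\delta \Big) \sum_{q=1}^Q \nn_q(\la_q) .
\]
\end{prop}

This is proved in Appendix \ref{appx:risk}. The next two propositions, proved in
Appendix \ref{appx:partition}, pass from local to global quantities.

\begin{prop} \label{prop:bias}
The local projections of the target satisfy
\[
 \sum_{q=1}^Q \|P_q f_*\|^2 \le \big( 1 + (Q-1) \cos\theta \big) \|f_*\|^2 .
\]
\end{prop}

\begin{prop} \label{prop:variance}
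If $\la_q = \la/\rho_q$ for all $q$, then
\[
 \sum_{q=1}^Q \nn_q(\la_q) \le \Big( 1 + \frac{\kappa^2 \cos^2\theta}{\la} \Big) \nn(\la) .
\]
\end{prop}

\begin{thm} \label{thm:main}
Let $\delta \in (0,1)$, $0 < \la \le \kappa^2 \min_q \rho_q$ and $\la_q = \la/\rho_q$.
Suppose that every cell satisfies \eqref{eq:m} and
\begin{equation} \label{eq:t}
 4^{-t_q} a_q \le b_q .
\end{equation}
By \eqref{eq:ab}, the latter holds whenever $t_q \ge \log_4 (\kappa/\sqrt{\la_q})$.
Then, with probability at least $1 - 4\delta$,
\[
 \rr(\overline f) \le 11 \big( 1 + (Q-1) \cos\theta \big) \|f_*\|^2 \la
 + \frac{4\sigma^2}{n} \Big( 1 + \frac{\kappa^2 \cos^2\theta}{\la} \Big) \nn(\la)
 \log \frac1\delta .
\]
\end{thm}

\begin{proof}
By \eqref{eq:t}, the first sum in Proposition \ref{prop:risk} is at most
$11 \sum_q \rho_q b_q^2 = 11 \la \sum_q \|P_q f_*\|^2$.
Now apply Propositions \ref{prop:bias} and \ref{prop:variance}.
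\end{proof}

\paragraph{Comparison with the original statement.}
Theorem 4 of \cite{park} has the larger factor $16 (1 + Q^2 \cos\theta)$ in the bias term.
Its conditions on the centers and on the iterations are
\begin{equation} \label{eq:printed}
 m_q \ge 5 [ 1 + 14 \nn_{\infty,q}(\la_q) ] \log \frac{8\kappa^2}{\la_q \delta} , \qquad
 t_q \ge 2 \log \frac{4\sigma^2}{b_q} .
\end{equation}
The first implies \eqref{eq:m}. The second implies \eqref{eq:t} when $a_q \le 4\sigma^2$,
because $4^{-t_q} \le e^{-t_q/2}$. Under this normalization the original statement follows
verbatim. With no restriction of this kind it is false, since \eqref{eq:printed} allows the
solver to stop after one step whenever the noise is small (Appendix \ref{appx:example}).

The appendix of \cite{park} derives a different threshold,
$t_q \ge 2 \log ( 6 \sigma \kappa \log(1/\delta) / \sqrt{\la_q} )$, which has the same defect.
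There the size of the outputs is bounded by a multiple of
$\kappa \|P_q f_*\| + \sigma \log(1/\delta)$, and this sum is then replaced by a product
\cite[Lemma 3]{park}. With the sum restored, that argument requires at least
\[
 e^{-t_q/2} \big( \kappa \|P_q f_*\| + \sigma \log(1/\delta) \big) \le b_q ,
\]
which always implies \eqref{eq:t}.

\paragraph{Comparison with earlier proofs.}
The argument of \cite{park} compares FALKON with the exact Nystr\"om estimator by adapting
\cite[Theorem 1, Lemma 11]{falkon}, and bounds the risk of the latter by adapting
\cite[Theorem 2, Proposition 2, Lemma 4]{less}. Each step has its own event for the centers
and its own event for the noise. These events are needed in every cell, so a union bound
gives confidence $1 - 4Q\delta$. We replace both steps by Lemma \ref{lem:cell}, supported by
one estimate for the centers and one for the noise, and we reach $1 - 4\delta$ for every $Q$.
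For the partition, we dispense with the block Gram matrix, the auxiliary covariance
operators and the Woodbury identities of \cite{park}.

Several ingredients are borrowed. Writing a ridge penalty as additional observations is
classical \cite{lsqr}, and the Pythagorean decomposition along a Krylov projection is used
for partial least squares in \cite[Section 7.2]{blazere}. A spectral comparison such as
\eqref{eq:good} below controls the Nystr\"om error in \cite{bach,less} and the preconditioner
in \cite{falkon}. Paying for a failed sample in expectation follows \cite{bach}.
Lemmas \ref{lem:centers} and \ref{lem:noise} are variants of known tail bounds, proved here
for completeness. The first combines the method of \cite{aw}, the removal of the ambient
dimension as in \cite{minsker}, and Hoeffding's comparison of sampling schemes
\cite{hoeffding,gross}. The second uses Gaussian linearization as in \cite{hkz}.
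The variational formula for leverage scores behind Proposition \ref{prop:variance} can be
found in \cite{avron,pauwels}.

\section{Conclusions and limitations} \label{sec:conclusions}

The guarantee for ParK follows from the geometry of least squares and two elementary tail
bounds. Like the original, our result is restricted to fixed design and to a target in $\hh$,
and it treats conjugate gradient in exact arithmetic. It also takes the angle $\theta$ as
given. We do not address whether the greedy partition of \cite{park} makes this angle large.

\appendix
\section{Appendix} \label{sec:appendix}

We rely on three textbook facts.
\begin{itemize}
\item Started at zero, $t$ steps of conjugate gradient on
$\beta \mapsto \|W\beta - \vy\|^2$ minimize this function over
$\spn \{ (W^*W)^k W^* \vy : 0 \le k < t \}$ \cite[Chapter 6]{saad}.
The iterates stay in $\ran W^*$, so $W$ need not be injective.
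\item Symmetric matrices satisfy the Golden--Thompson inequality
$\Tr e^{U+Z} \le \Tr (e^U e^Z)$ \cite[Section IX.3]{bhatia}.
\item The map $U \mapsto \Tr \psi(U)$ is convex on symmetric matrices whenever
$\psi : \R \to \R$ is convex \cite[Section 2]{carlen}.
\end{itemize}

\subsection{Relevant operators} \label{appx:operators}

Fix a cell $q$, and write $m, t, a, b$ for $m_q, t_q, a_q, b_q$.
Let $L^2_q$ be $\R^{n_q}$ with inner product $u^\top w / n_q$.
Let $S : \hh_q \to L^2_q$ be evaluation at the inputs of the cell, so that $S^*S = T_q$ on
$\hh_q$. On $\hh_q$ define
\[
 A = T_q + \la_q , \qquad
 \ti A = \frac1m \sum_{j=1}^m \phi(\ti x_{q,j}) \otimes \phi(\ti x_{q,j}) + \la_q .
\]
We call the cell \emph{good} if
\begin{equation} \label{eq:good}
 \tfrac34 A \preceq \ti A \preceq \tfrac54 A ,
\end{equation}
and \emph{bad} otherwise.

Since $\ran B_q = \ran K_{m_q}$, the functions $h_\beta$ fill the space
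$\ti\hh = \spn \{ \phi(\ti x_{q,j}) : j \in [m] \}$.
The matrix $B_q^\top G_q B_q$ is the orthogonal projection onto $(\ker B_q)^\perp$. Hence
\begin{equation} \label{eq:precond}
 \|\beta\|^2 = (B_q\beta)^\top G_q (B_q\beta) = n_q \scal{h_\beta}{\ti A h_\beta}
 \qquad \text{for } \beta \perp \ker B_q .
\end{equation}

To absorb the penalty, we work in $L^2_q \oplus \hh_q$. Put $g = P_q f_*$ and
$\eps^{(q)} = (\eps_i)_{i \in [n]_q}$, and define
\[
 J h = (S h , \sqrt{\la_q} \, h) , \qquad W \beta = J h_\beta , \qquad
 \vf = (S g , 0) , \qquad \ve = (\eps^{(q)} , 0) , \qquad \vy = \vf + \ve .
\]
Then $J^*J = A$, $\|\vf\| = a$ and $\mathcal L_q(\beta) = \|W\beta - \vy\|^2$.
The minimizing property of conjugate gradient now reads
\[
 J \ti f_q = \Pi_t \vy ,
\]
where $\Pi_t$ is the orthogonal projection onto $\spn \{ (WW^*)^k \vy : 1 \le k \le t \}$.
Let $\Pi$ be the orthogonal projection onto $\ran W = J \ti\hh$.
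We have $\ran \Pi_t \subseteq \ran \Pi \subseteq \ran J$, and the projection onto $\ran J$
is $J A^{-1} J^*$. Therefore
\begin{equation} \label{eq:z}
 \|\Pi_t \ve\| \le \|\Pi \ve\| \le z , \qquad \text{where} \quad
 z^2 = z_q^2 = \scal{\eps^{(q)}}{S A^{-1} S^* \eps^{(q)}}_{L^2_q} .
\end{equation}
Note that $z$ depends neither on the centers nor on $t$.

\subsection{Controlling the excess risk} \label{appx:risk}

The risk splits as $\rr(\overline f) = \sum_q \rho_q \rr_q$, with
$\rr_q = \|S(\ti f_q - g)\|^2$. The main step is deterministic.

\begin{lemma} \label{lem:cell}
For every realization of the noise and of the centers,
\[
 \rr_q \le b^2 + 9 \cdot 16^{-t} a^2 + \tfrac{16}{9} z^2
 + a^2 \, \mathbf 1 \{ q \text{ is bad} \} .
\]
\end{lemma}

\begin{proof}
The first component of $\Pi_t \vy - \vf$ is $S(\ti f_q - g)$. Thus
\[
 \rr_q \le \|\Pi_t \vy - \vf\|^2 = \|(I - \Pi_t) \vf\|^2 + \|\Pi_t \ve\|^2 \le a^2 + z^2 .
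\]
This proves the claim if the cell is bad or $t = 0$. Assume that it is good and $t \ge 1$.

Write $g = h + u$ with $h \in \ti\hh$ and $u \perp \ti\hh$. Then $\ti A u = \la_q u$, so
\eqref{eq:good} gives $\|Su\|^2 + \la_q \|u\|^2 \le \frac43 \la_q \|u\|^2$. Consequently
\begin{equation} \label{eq:approx}
 \|(I - \Pi) \vf\|^2 \le \|\vf - J h\|^2 = \|S u\|^2 + \la_q \|h\|^2
 \le \la_q \|g\|^2 = b^2 .
\end{equation}

Next, $\|W\beta\|^2 = \scal{h_\beta}{A h_\beta}$ and $W$ vanishes on $\ker B_q$.
By \eqref{eq:good} and \eqref{eq:precond}, the nonzero eigenvalues of $n_q W^*W$ lie in
$[\frac45 , \frac43]$. Those of $M = \frac{15}{16} n_q WW^*$ then lie in
$[\frac34 , \frac54]$, which means that $\|\Pi - M\| \le \frac14$.
Since $\Pi M = M \Pi = M$, the vector $\Pi \vy - (\Pi - M)^t \Pi \vy$ is a linear combination
of $M \vy, \dots, M^t \vy$, so it belongs to $\ran \Pi_t$.
The point of $\ran \Pi_t$ closest to $\Pi \vy$ is $\Pi_t \vy$, whence
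\begin{equation} \label{eq:opt}
 \|\Pi_t \vy - \Pi \vy\| \le \|(\Pi - M)^t \Pi \vy\| \le 4^{-t} (a + z) .
\end{equation}

By Pythagoras' theorem and \eqref{eq:z}--\eqref{eq:opt},
\[
 \|\Pi_t \vy - \vf\|^2 = \|(I - \Pi) \vf\|^2 + \|\Pi_t \vy - \Pi \vy + \Pi \ve\|^2
 \le b^2 + \big( 4^{-t} a + \tfrac54 z \big)^2 .
\]
By Cauchy--Schwarz, the last square is at most
$(\frac19 + \frac{225}{256}) (9 \cdot 16^{-t} a^2 + \frac{16}{9} z^2)$,
and $\frac19 + \frac{225}{256} < 1$.
\end{proof}

It remains to bound the two random terms.

\begin{lemma} \label{lem:centers}
Under the hypotheses of Proposition \ref{prop:risk}, cell $q$ is bad with probability at most
$\delta \la_q / \kappa^2$.
\end{lemma}

\begin{proof}
Let $\ell = \log (8\kappa^2 / (\la_q \delta))$, $v_j = A^{-1/2} \phi(\ti x_{q,j})$ and
$C = \E (v_j \otimes v_j) = A^{-1} T_q$.
Then $0 \preceq C \preceq I$ and $\Tr C \le \kappa^2/\la_q$. Define
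\[
 Z_j = \frac{14 \ell}{m} (v_j \otimes v_j - C) , \qquad U_k = Z_1 + \dots + Z_k , \qquad
 \Phi(U) = \Tr (\cosh U - I) .
\]
Since $U_m = 14 \ell \, A^{-1/2} (\ti A - A) A^{-1/2}$, a bad cell has $\|U_m\| > 7\ell/2$.
As $\ell \ge \log 8$, this forces $\Phi(U_m) \ge e^{7\ell/2}/4$. We claim that
\begin{equation} \label{eq:mgf}
 \E \Phi(U_m) \le e^{3\ell/2} \Tr C .
\end{equation}
Markov's inequality then bounds the probability by
$4 e^{-2\ell} \kappa^2/\la_q = \delta^2 \la_q / (16 \kappa^2)$, which suffices.

Consider first sampling with replacement. By \eqref{eq:m},
$\frac{14\ell}{m} \|v_j\|^2 \le \frac15$. Hence $\|Z_j\| \le \frac15$ and
$\E Z_j^2 \preceq \frac{14\ell}{5m} C$. For $|x| \le \frac15$ we have
$e^x \le 1 + x + \frac{x^2/2}{1 - |x|/3} \le 1 + x + \frac{15}{28} x^2$, and so
$\E e^{\pm Z_j} \preceq I + \gamma C$ with $\gamma = 3\ell/(2m)$.
Applying Golden--Thompson with both signs and using independence, we get
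\[
 \E \Phi(U_k) - \E \Phi(U_{k-1}) \le \gamma \, \E \Tr (C \cosh U_{k-1})
 \le \gamma \big( \Tr C + \E \Phi(U_{k-1}) \big) ,
\]
where the last step uses $C \preceq I$ and $\cosh U_{k-1} \succeq I$.
Thus $\Tr C + \E \Phi(U_k)$ starts at $\Tr C$ and grows by a factor of at most $1 + \gamma$
per step. This proves \eqref{eq:mgf}.

For sampling without replacement, complete the set of indices drawn above, uniformly at
random, to a set $\Omega \subseteq [n]_q$ of size $m$. By symmetry, $\Omega$ is uniform and,
given $\Omega$, each of its elements was drawn once on average. So $\E [U_m \mid \Omega]$ is
the corresponding sum for a sample without replacement.
Since $\Phi$ is convex, \eqref{eq:mgf} carries over by Jensen's inequality.
\end{proof}

\begin{lemma} \label{lem:noise}
With probability at least $1 - 3\delta$,
\[
 \sum_q \rho_q z_q^2 \le \frac{9\sigma^2}{4n} \log \Big( \frac1\delta \Big)
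 \sum_q \nn_q(\la_q) .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:z}, the left side is $\eps^\top H \eps / n$, where $H$ is block diagonal with
one block $S A^{-1} S^*$ per cell. This matrix is deterministic and positive semidefinite,
and $\Tr H = \sum_q \nn_q(\la_q)$. We may assume $\sigma^2 \Tr H > 0$.
Diagonalizing $H$ shows that $X = \eps^\top H \eps / (\sigma^2 \Tr H)$ is a convex
combination of variables $\xi^2$, where $\xi = w^\top \eps / \sigma$ for a Euclidean unit
vector $w$. Each of them satisfies $\E e^{s\xi} \le e^{s^2/2}$.
With $\eta$ an independent standard Gaussian,
\[
 \E e^{4\xi^2/9} = \E e^{\sqrt{8/9} \, \eta \xi} \le \E e^{4\eta^2/9} = 3 .
\]
By convexity $\E e^{4X/9} \le 3$, and Markov's inequality gives
$\mathbb P ( X > \frac94 \log \frac1\delta ) \le 3\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:risk}]
By Lemma \ref{lem:centers} and \eqref{eq:ab}, the sum
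$\sum_q \rho_q a_q^2 \, \mathbf 1 \{ q \text{ is bad} \}$ has expectation at most
$\delta \sum_q \rho_q b_q^2$. It is therefore at most $\sum_q \rho_q b_q^2$ with probability
at least $1 - \delta$. On the intersection of this event with that of Lemma \ref{lem:noise},
multiply the bound of Lemma \ref{lem:cell} by $\rho_q$ and sum over $q$.
\end{proof}

\subsection{Controlling the partition} \label{appx:partition}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Let $g_q = P_q f_*$ and $s = \sum_q \|g_q\|^2 = \scal{f_*}{\sum_q g_q}$.
By Cauchy--Schwarz,
\[
 s^2 \le \|f_*\|^2 \Big\| \sum_q g_q \Big\|^2
 \le \|f_*\|^2 \Big( s + \cos\theta \sum_{q \ne k} \|g_q\| \|g_k\| \Big)
 \le \|f_*\|^2 \big( 1 + (Q-1) \cos\theta \big) s . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:variance}]
Let $c = 1 + \kappa^2 \cos^2\theta / \la$. If $h \in \hh_q$ and $i \notin [n]_q$, then
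$|h(x_i)| \le \kappa \|h\| \cos\theta$. Hence, for $h \in \hh_q$,
\[
 \scal{h}{(T + \la) h} \le \rho_q \scal{h}{T_q h} + c \la \|h\|^2
 \le c \rho_q \scal{h}{(T_q + \la_q) h} .
\]
For a positive invertible operator $D$, Cauchy--Schwarz gives
$\scal{v}{D^{-1} v} = \sup_{h \ne 0} \scal{v}{h}^2 / \scal{h}{D h}$.
Apply this to $T_q + \la_q$ on $\hh_q$ and to $T + \la$ on the larger space $\hh$.
For $i \in [n]_q$ we obtain
\[
 \frac{1}{n_q} \scal{\phi(x_i)}{(T_q + \la_q)^{-1} \phi(x_i)}
 \le \frac{c}{n} \scal{\phi(x_i)}{(T + \la)^{-1} \phi(x_i)} .
\]
Summing over $i \in [n]_q$ and over $q$ gives $\sum_q \nn_q(\la_q) \le c \, \nn(\la)$.
\end{proof}

\subsection{A counterexample for the printed number of iterations} \label{appx:example}

This section is not part of the proof. It shows that \eqref{eq:printed} alone does not imply
the bound of \cite[Theorem 4]{park}.

Take $Q = 1$, $\delta = 1/8$, $\la \le 1$ and one iteration.
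Let $m$ be the smallest odd integer with $m \ge 145 \log(64/\la)$, and let $n = 2m$.
Identify $\hh$ with $\R^2$, and let $\phi$ send half of the inputs to $(1,0)$ and the other
half to $(0,1)$. Let $f_* = (1,1)$, and let the noise be uniform on $\{-\sigma, \sigma\}$.
Then $\kappa = 1$, $T = I/2$ and $\nn_{\infty,1}(\la) \le 2$, so $m$ satisfies
\eqref{eq:printed}. The risk of $h \in \R^2$ is $\frac12 \|h - f_*\|^2$.

Suppose first that $\sigma = 0$. If all centers have the same feature vector, the risk is at
least $\frac12$. Otherwise $\ti A = \operatorname{diag}(p + \la , 1 - p + \la)$ with
$0 < p < 1$, and $|2p - 1| \ge 1/m$ because $m$ is odd.
The first iterate $\beta$ is a multiple of $W^* \vy$. By \eqref{eq:precond}, the estimator is
then a multiple of $\ti A^{-1} T f_*$, hence of $(1 - p + \la , p + \la)$.
Computing the distance from $f_*$ to this line gives
\[
 \rr(\overline f) \ge \frac{(2p-1)^2}{2 [ (1-p+\la)^2 + (p+\la)^2 ]} \ge \frac{1}{18 m^2} .
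\]
Since $m = O(\log(1/\la))$ as $\la \to 0$, we can fix $\la$ so that $1/(18 m^2) > 32 \la$.

Now let $\sigma \downarrow 0$. The first iterate is continuous in the outputs wherever
$W^* \vy \ne 0$, and there are finitely many choices of centers and signs.
The bound claimed in \cite[Theorem 4]{park} tends to $32 \la$, while the threshold for the
iterations in \eqref{eq:printed} tends to $-\infty$.
For small $\sigma > 0$, all the printed hypotheses therefore hold, and the bound fails with
probability one.

\end{document}
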